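# Linear Programs of Small Treewidth in Nearly Linear Bit Complexity — Reusing Sparse Factors in the Final Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal equations of an interior point method can become very ill-conditioned in the final iterations. We show that, for sparse linear programs, this need only cost logarithmic factors in running time.

Consider a feasible linear program with $m$ equations, $n$ bounded variables and $L$-bit integer data, given with a tree decomposition of its row graph whose bags have at most $\tau$ rows. We give a deterministic algorithm that attains residual and objective excess at most $2^{-L}$ in $\widetilde O((m+n)\tau^{3/2}L)$ *bit* operations. Without fast matrix multiplication the bound is $\widetilde O((m+n)\tau^2L)$. For bounded $\tau$ and $m=O(n)$ this is optimal up to logarithmic factors, and so is the resulting bound for writing down an exact solution.

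The algorithm computes each sparse factorization from the leading digits of an earlier one, so that its average precision is polylogarithmic. The approximation result extends to fronts of unequal sizes and to small semidefinite blocks.

## 1. Introduction

Large linear programs

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le u, \tag{1}$$

where $A$ is an $m\times n$ matrix, are usually sparse. Interior point methods exploit this by a sparse factorization of the normal matrix $A\Theta A^T$, with $\Theta$ positive and diagonal. The sparsity pattern is fixed, but the entries of $\Theta$ drift towards zero and infinity as the barrier parameter $\mu$ decreases.

Wang [21], continuing work with O'Leary [22], treats the final iterations by keeping an old factorization. He corrects it by low-rank updates and perturbs $\Theta$ so that it remains useful. His experiments show savings, but his analysis gives no bound on the total work. We ask how much the ill-conditioning really has to cost.

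An arithmetic operation count cannot answer this question. To obtain $L$ bits of accuracy, an interior point method halves $\mu$ on the order of $L$ times, and its normal equations may have condition number $2^{\Omega(L)}$. The usual remedy is to carry $\Omega(L)$ bits throughout, which makes the running time at least quadratic in $L$. For exact solutions, $L$ itself grows like $n$.

We remove the second factor of $L$ while preserving sparsity. Call two rows of $A$ adjacent if they have a nonzero in the same column. Suppose a tree decomposition of this row graph is given, with $O(m)$ bags of at most $\tau$ rows. We prove the following deterministic bounds.

- If (1) is feasible and has $L$-bit integer data, it can be solved to residual and objective excess $2^{-L}$ in $\widetilde O((m+n)\tau^{3/2}L)$ bit operations (Corollary 14).
- With classical matrix multiplication the bound is $\widetilde O((m+n)\tau^2L)$. This is the usual bound for forming and factoring $A\Theta A^T$ *once* in $L$-bit arithmetic.
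- For $\beta$-bit integer data, an exact optimal solution can be found in $\widetilde O((m+n)^2\tau^{3/2}\beta)$ bit operations (Theorem 15). Already for $\tau=2$ the solution can occupy $\Omega(n^2\beta)$ bits.

No rank, nondegeneracy or conditioning assumption is made. The main theorem (Theorem 13) allows fronts of unequal sizes, and Theorem 16 allows small semidefinite blocks.

The closest earlier results count arithmetic operations.

- Dong, Lee, and Ye [7] gave a randomized method with $\widetilde O(n\tau^2\log(1/\varepsilon))$ operations.
- Gu and Song [10] lowered the exponent of $\tau$ to $(\omega_0+1)/2\ge 3/2$, where $\omega_0$ is the exponent of matrix multiplication. They also treated semidefinite programs.
- Dong et al. [6] obtained $\widetilde O((n+n^{1/2+2\gamma})\log(1/\varepsilon))$ operations for separators of size $n^\gamma$.
- For dense problems, Jiang, Kyng, and Zöcklein [12] recently reached $n^{\omega_0+o(1)}$ operations per bit of accuracy.

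Running any of these methods on $L$-bit numbers gives a bound quadratic in $L$. The bit complexity bounds of Ghadiri, Peng, and Vempala [8, Theorems 1.2 and 1.3] also contain a product of two precision factors. Gleixner and Steffy [9] refine the answers of an assumed limited-precision solver. Hough and Vavasis [11] obtain accuracy independent of $\Theta$, but with a dense pivoted factorization and an error bound that depends on $A$. We know of no published bit complexity bound for linear programs of bounded treewidth that is nearly linear in both $n$ and $L$.

Several of our tools are borrowed. Working recursively on leading digits is the idea of the gcd algorithms of Lehmer [15] and Schönhage [19], used for lattice reduction in [17]. Partial updating is due to Karmarkar [13], and its batching on a binary schedule comes from robust interior point methods [3, 7, 14]. Our linear systems resemble those of log-domain methods [18]. Orthogonal factors on a tree are familiar from sparse QR factorization [16] and hierarchical matrices [2].

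The main new step concerns these orthogonal factors. If they are known to $O(k\log n)$ bits, they determine the next $k$ phases of the method, however ill-conditioned $A\Theta A^T$ is. They can also be rescaled without creating fill.

Section 2 describes the search directions, and § 3 shows how to compute them with short numbers. The pieces are combined in § 4. We draw the consequences in § 5 and conclude in § 6.

### 1.1. Assumptions and Notations

A *front tree* for $A$ is a tree in which each node $v$ holds a set $R_v$ of rows and a set $C_v$ of columns, with the following properties.

- The sets $C_v$ partition the columns.
- The nonzeros of each column in $C_v$ lie in the rows $R_v$.
- The nodes holding any given row form a nonempty connected set.

The *size* of the front at $v$ is $f_v=2+|R_v|+|C_v|$. We assume that

$(A1)$ the entries of $A,b,c,u$ are integers of magnitude at most $2^L$, $u>0$, and (1) is feasible;

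$(A2)$ a front tree of maximum degree three is given.

Fix $\omega\in[5/2,3]$ such that two $f\times f$ matrices of $p$-bit integers can be multiplied in $\widetilde O(f^\omega p)$ bit operations. The classical product gives $\omega=3$, and $\omega=5/2$ is permitted by [4]. Our bounds are stated in terms of

$$W=\Big(\sum_v f_v\Big)^{1/2}\Big(\sum_v f_v^{2\omega-1}\Big)^{1/2}. \tag{2}$$

By the Cauchy–Schwarz inequality, $\sum_v f_v^\omega\le W$. Bit operations are counted on a random access machine with logarithmic cost. The symbol $\widetilde O$ hides powers of the logarithms of $\sum_v f_v$ and of the precision.

Products and quotients of vectors are componentwise, and $e$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean or spectral norm and $P_V$ for the orthogonal projection onto $V$.

Suppose a counter $t$ runs from $0$ to $T-1$, where $T=2^H$. For $t>0$, let $\langle t\rangle$ be the largest power of two dividing $t$, and let $t^-=t-\langle t\rangle$. Put $\langle0\rangle=T$. The *chain* of $t$ is $\mathrm{ch}(t)=\{t,t^-,t^{--},\dots,0\}$. It has at most $H+1$ members, namely those $q$ with $q\le t<q+\langle q\rangle$. For $t>0$,

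$$\langle t^-\rangle\ge2\langle t\rangle,\qquad \sum_{t^-<q\le t}\langle q\rangle^2\le\tfrac32\langle t\rangle^2,\qquad \sum_{0\le q<T}\langle q\rangle=T(1+H/2). \tag{3}$$

## 2. Search directions with stale scalings

### 2.1. The starting problem

We first make the tree shallow, using the technique of [1].

**Lemma 1.** *In $\widetilde O(\sum f_v)$ operations, the front tree can be replaced by a rooted one of height $O(\log\sum f_v)$ with at most three children per node. For each fixed $q\ge1$, the sum $\sum f_v^q$ grows by at most a factor $O(\log\sum f_v)$.*

*Proof.* We process connected sets $U$ of nodes that have at most three neighbors outside $U$, starting with the whole tree. If $U$ has at most two such neighbors, let $v$ be a centroid of $U$. Otherwise let $v$ be the median of the three nodes at which they attach. The components of $U-v$ have at most three outside neighbors in the first case, and at most two in the second.

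Create a new node holding $C_v$, $R_v$, and the rows of the outside neighbors of $U$. Its children are obtained by processing the components of $U-v$.

The sets halve in size every two levels. Each new front combines at most four old ones, and each old front is used at most four times per level. This gives the bounds.

It remains to check connectedness. Suppose the new node for $U$ holds a row that its parent lacks. Then no outside neighbor of $U$ holds that row. Hence $U$ contains all old nodes holding the row, and $v$ is one of them. Only one set $U$ has this property, so the new nodes holding the row are connected. ∎

Next we bring (1) to standard form. For each column $j\in C_v$, we add at $v$ a slack variable and the row $x_j+x_j'=u_j$. For each node $v$ and each original row $i\in R_v$, we add at $v$ two artificial variables of cost $\Gamma=2^{6L}$. Their columns are plus and minus the $i$-th unit vector. This gives

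$$\min\ \hat c^Tx\quad\text{s.t.}\quad \hat Ax=\hat b,\quad x\ge0. \tag{4}$$

The fronts grow by a constant factor. Through § 4, the sets $R_v,C_v$ and the sizes $f_v$ refer to this enlarged, balanced tree, which changes $W$ only by logarithmic factors. Let $N=\sum f_v$ and let $h=O(\log N)$ be the height. Then $N$ bounds the number of variables, and we may assume $L\ge\log_2N$.

Let $T=2^H$ be the least power of two with $T\ge8\sqrt N$. Let $\theta$ be the largest power of two with $\theta\le1/(20(H+5)^3)$, and put

$$\eta=(H+5)\theta,\qquad \xi=\theta/(40N).$$

Both $\eta^2$ and $\xi$ are at most $\theta/(20H)$.

Problem (4) has an explicit starting pair $(x^{\rm in},z^{\rm in})$, where $z=\hat c-\hat A^Ty$ denotes the dual slack.

- Set $x_j=x_j'=u_j/2$, and give every artificial variable the value $\mu_0/\Gamma$.
- For each original row $i$, add $|(b-Au/2)_i|$ to one artificial variable of the appropriate sign.
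- Give the original rows the multiplier $0$, and the $j$-th bound row the multiplier $-2\mu_0/u_j$.

Every product $x_i^{\rm in}z_i^{\rm in}$ differs from $\mu_0$ by at most $2^{O(L)}$, independently of $\mu_0$. We choose a power of four $\mu_0=2^{O(L)}$ for which the relative differences are at most $\xi$.

The primal and dual equations define affine sets

$$\mathcal P=w+V^\perp,\qquad \mathcal D=w+V,$$

where $V$ is the range of $\hat A^T$ and $w$ is the unique common point of the two sets. A *rescaling* by a positive vector $\rho$ and a positive number $\kappa$ is the change of variables

$$(x,z)\mapsto\big(x/(\kappa\rho),\ \rho z/\kappa\big). \tag{5}$$

It produces affine sets of the same form and divides all products $x_iz_i$ by $\kappa^2$. Rescalings compose by multiplication. We always work in variables scaled so that the current barrier parameter is $1$.

**Lemma 2.** *For $d>0$ and any $g$, there is a unique pair $(x,z)=\mathrm{sol}(d,g)$ in $\mathcal P\times\mathcal D$ with*

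$$x/d+dz=g. \tag{6}$$

*Every $(x',z')\in\mathcal P\times\mathcal D$ satisfies*

$$\|(x-x')/d\|^2+\|d(z-z')\|^2=\|g-x'/d-dz'\|^2 .$$

*Proof.* The subspaces $V^\perp/d$ and $dV$ are orthogonal complements. Equation (6) says that $(x-x')/d$ and $d(z-z')$ are the components of $g-x'/d-dz'$ in these subspaces. ∎

Call $g$ *admissible* if $\mathrm{sol}(e,g)$ is within $\theta$ of $(e,e)$ in every component.

### 2.2. The algorithm for one barrier parameter

A *phase* moves $g$ from an admissible value to $2e$ in $T$ steps. A component of $d$ is refreshed only when necessary. Refreshing it changes the left side of (6) by a second-order amount. We add that amount to $g$ and then withdraw it gradually.

If $r_q$ is the amount added at time $q$, the right side in force after time $t$ is the following affine function of the time $s$:

$$g_t(s)=2e+\sum_{q\in\mathrm{ch}(t)}\Big(1-\frac{s-q}{\langle q\rangle}\Big)r_q. \tag{7}$$

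Members of $\mathrm{ch}(t-1)$ outside $\mathrm{ch}(t)$ have $q+\langle q\rangle=t$. Therefore

$$g_t(t)=g_{t-1}(t)+r_t,\qquad g_{T-1}(T)=2e. \tag{8}$$

**Algorithm 3 (One phase).** Given an admissible $g$, set $d_0=e$, $r_0=g-2e$, and $(x_0,z_0)=\mathrm{sol}(e,g)$. For $t=1,\dots,T$:

1. Define $(x_t,z_t)=\mathrm{sol}(d_{t-1},g_{t-1}(t))$, $a=x_t/d_{t-1}$, and $a'=d_{t-1}z_t$. If $t=T$, stop.
2. Let $O_t=\bigcup_{t^-<q<t}J_q$. For $i\notin O_t$, let $\Delta_i=|x_{t,i}-x_{t^-,i}|/d_{t^-,i}$.
3. Choose $J_t$ with $O_t\cup\{i:\Delta_i\ge\theta\}\subseteq J_t\subseteq O_t\cup\{i:\Delta_i\ge\theta/2\}$.
4. For $i\in J_t$, let $d_{t,i}$ equal $x_{t,i}$ up to relative error $\xi$, and let $r_{t,i}$ equal $(1-a_i)(1-a_i')$ up to absolute error $\xi$.
5. For $i\notin J_t$, let $d_{t,i}=d_{t-1,i}$ and $r_{t,i}=0$.

The iterates are defined as exact solutions of (6) and are never stored. Hence rounding cannot make them infeasible.

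### 2.3. Convergence analysis

**Lemma 4.** *For $0\le t<T$ the following hold.*

*(a) If $t>0$, then $|J_t|\le6\langle t\rangle^2$ and $\|r_t\|_\infty\le\theta/(5H)$.*

*(b) $\|x_t/d_t-e\|_\infty\le\theta\,|\mathrm{ch}(t)|$.*

*(c) $\|x_t/d_t+d_tz_t-g_t(t)\|\le\theta/8$.*

*(d) $\|(x_{t+1}-x_t)/d_t\|\le\theta$.*

*Moreover, the components of all $x_t$ and $z_t$ lie in $[1/(4N),3N]$, and $\|x_Tz_T-e\|_\infty\le\eta^2$.*

*Proof.* We use induction on $t$. For $t=0$, parts (b) and (c) follow from admissibility, and (d) is proved as below.

Let $1\le t\le T$. Parts (b) and (d) at time $t-1$ give $\|a-e\|_\infty\le(H+2)\theta$. The coefficients of the $r_q$ in $g_{t-1}(t)=a+a'$ lie in $[0,1]$. So $\|a+a'-2e\|_\infty\le2\theta+\theta/5$, and hence

$$\|a-e\|_\infty\le\eta,\qquad\|a'-e\|_\infty\le\eta. \tag{9}$$

(a) By (9), $\|r_t\|_\infty\le\eta^2+\xi\le\theta/(5H)$. Outside $O_t$, the vectors $d_q$ with $t^-\le q<t$ coincide. Summing (d) over these times gives

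$$\|\Delta\|\le\langle t\rangle\theta. \tag{10}$$

Thus $|J_t\setminus O_t|\le4\langle t\rangle^2$. The set $J_t$ is the union of the sets $J_q\setminus O_q$ for $t^-<q\le t$, so (3) gives $|J_t|\le6\langle t\rangle^2$.

(b) For $i\in J_t$ the deviation is at most $2\xi$. For $i\notin J_t$ we have $d_{t,i}=d_{t^-,i}$ and $\Delta_i<\theta$, and we apply (b) at time $t^-$.

(c) By (8), the components outside $J_t$ vanish. Let $i\in J_t$. Without rounding we would have

$$x_{t,i}/d_{t,i}+d_{t,i}z_{t,i}=1+a_ia_i'=a_i+a_i'+(1-a_i)(1-a_i')=g_t(t)_i .$$

Rounding contributes at most $5\xi$ per component, and $5\xi\sqrt N\le\theta/8$.

(d) By (7) and (a),

$$\|g_t(t+1)-g_t(t)\|\le\sum_{q\in\mathrm{ch}(t)}\frac{\|r_q\|}{\langle q\rangle}\le\frac{2\theta\sqrt N}{T}+H\sqrt6\,\frac{\theta}{5H}\le\frac{3\theta}4 .$$

Now apply (c) and Lemma 2.

By (9), all iterates are positive, with products $x_{t,i}z_{t,i}$ in $[0.99,1.01]$. Since $x_t-x_0$ is orthogonal to $z_t-z_0$,

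$$x_t^Tz_0+x_0^Tz_t=x_t^Tz_t+x_0^Tz_0\le2.02N. \tag{11}$$

This gives the upper bound $3N$, and the products then give the lower bound. At $t=T$ we have $a+a'=2e$, so $x_Tz_T=e-(a-e)^2$. ∎

In particular, every $d_t$ has its components in $[1/(5N),5N]$. We take $d_t$ and $r_t$ to be dyadic with $O(\log N)$ bits.

**Corollary 5.** *Let $\rho$ equal $x_T$ up to relative error $\xi$ in each component, and let $\kappa=1-\theta/4$. Let $(x',z')$ be the image of $(x_T,z_T)$ under (5). Then every $g$ with $\|g-x'-z'\|\le\theta/2$ is admissible in the new variables.*

*Proof.* Lemma 4 shows that $x'$ and $z'$ are within $\theta/2$ of $e$ in every component. Apply Lemma 2 with $d=e$. ∎

The same argument provides an admissible $g$ for the first phase. There we rescale $(x^{\rm in},z^{\rm in})$ with $\kappa=\sqrt{\mu_0}$ and with $\rho$ equal to $x^{\rm in}/\sqrt{\mu_0}$ up to relative error $\xi$. Each phase then multiplies the barrier parameter of (4) by $(1-\theta/4)^2$.

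## 3. Implementation

### 3.1. Two error bounds

The first bound says that rescaling amplifies an error only by a power of the *change* in scale.

**Lemma 6.** *Let $\kappa$ and the components of $\rho$ lie in $[1/\Lambda,\Lambda]$. The rescaling (5) takes $(V,w)$ to*

$$V'=\rho V,\qquad w'=\kappa^{-1}\big(P_{V'}(x^\circ/\rho)+(I-P_{V'})(\rho z^\circ)\big), \tag{12}$$

*where $x^\circ\in\mathcal P$ and $z^\circ\in\mathcal D$ are arbitrary. Suppose $(\widetilde V,\widetilde w)$ satisfies $\|P_{\widetilde V}-P_V\|\le\delta$ and $\|\widetilde w-w\|\le\delta$. After both pairs are rescaled, the two distances are at most $4\Lambda^4(1+\|w\|)\delta$.*

*Proof.* The point $w'$ lies in both rescaled affine sets, which proves (12).

A unit vector of $V'$ has the form $\rho z$ with $z\in V$ and $\|z\|\le\Lambda$. It therefore lies within $\Lambda^2\delta$ of $\rho\widetilde V$. The same holds with the subspaces interchanged. The identity $P-\widetilde P=(I-\widetilde P)P-\widetilde P(I-P)$ now shows that the new projections differ by at most $2\Lambda^2\delta$.

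Finally, use (12) with $x^\circ=z^\circ=w$, and likewise with $\widetilde w$. The new points differ by at most $2\Lambda^2\delta+4\Lambda^4\|w\|\delta$. ∎

For $(\rho,\kappa)=(d,1)$, the solution of (6) is given by

$$x/d=P_{V'}w'+(I-P_{V'})(g-w'). \tag{13}$$

The second bound is a standard forward error estimate; compare [5].

**Lemma 7.** *Consider a computation on matrices of order $O(N)$ that uses sums, products, inverses, Cholesky factorizations, and the extraction or assembly of a bounded number of blocks. Let every chain of dependent operations have length at most $\ell$. Suppose that, in exact arithmetic, all matrices and the inverses of all inverted or factored matrices have norm at most $B$, where $B\ge N$.*

*Then the results can be obtained to within $2^{-p}$ using $p'=p+O((\ell+\log N)\log B)$ bits, and only that many digits of the inputs are read. An operation of order $O(f)$ costs $\widetilde O(f^\omega p')$ bit operations. A product in which one dimension is $O(j)$, with $j\le f$, and the others are $O(f)$ costs $\widetilde O(f^2j^{\omega-2}p')$.*

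*Proof.* Each operation is Lipschitz with constant $B^{O(1)}$ in a neighborhood of radius $B^{-O(1)}$ of its exact input. (Symmetric matrices are kept symmetric.) It therefore suffices to round the inputs and perform each operation with error $2^{-p}B^{-O(\ell)}$.

Sums and products are formed exactly and then rounded. Rectangular products are split into square blocks of order $j$.

A Cholesky factor and its inverse are computed by the $2\times2$ block recursion. Its two subproblems are a principal submatrix and a Schur complement, whose eigenvalues lie between the extreme eigenvalues of the whole matrix. So each of the $O(\log N)$ levels of recursion demands $O(\log B)$ additional bits. A general inverse is obtained from $M^{-1}=(M^TM)^{-1}M^T$. ∎

### 3.2. Refactorization without fill

Split the multipliers of the rows $R_v$ into a part $\bar y_v$ shared with the parent of $v$ and the remaining part $y_v$. A *tree basis* $G$ consists of one matrix $G_v$ for each node, read as the rule

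$$\begin{pmatrix}\zeta_{C_v}\\ (\bar y_c)_{c\text{ child of }v}\end{pmatrix}=G_v\begin{pmatrix}y_v\\ \bar y_v\end{pmatrix}. \tag{14}$$

Both dimensions of $G_v$ are $O(f_v)$. Applying (14) from the root downwards defines a linear map $Q:(y_v)_v\mapsto\zeta$, whose range we denote by $V(G)$. Up to permutations, $Q$ is a product of $h+1$ block diagonal matrices, one for each level, whose blocks are the $G_v$ and identities.

The equation $\zeta=\hat A^Ty$ gives a *natural* tree basis for the range of $\hat A^T$. Each of its matrices contains an identity of full width, because of the artificial and slack variables. Their singular values therefore lie in $[1,2^{O(L)}]$.

A *model of accuracy $p$* for $(V,w)$ consists of a dyadic tree basis $G$ and a dyadic vector $\widetilde w$ such that all $G_v$ have their singular values in $[1/2,2]$ and

$$\|P_{V(G)}-P_V\|\le2^{-p},\qquad\|\widetilde w-w\|\le2^{-p}.$$

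**Lemma 8.** *Let $B\ge N$. Suppose that $\kappa$, the components of $\rho$, and the singular values of all $G_v$ lie in $[1/B,B]$, and that $\|x^\circ\|,\|z^\circ\|\le B$. Let $(V',w')$ be given by (12) with $V=V(G)$. Then a model of accuracy $p$ for $(V',w')$ can be computed in $\widetilde O((p+\log B)W)$ bit operations. Within the same bound, $P_{V'}$ can be applied to a vector of norm $B^{O(1)}$ with error $2^{-p}$.*

*Proof.* From the leaves upwards, form the QR factorizations

$$\mathrm{diag}\big(\rho_{C_v},(\bar U_c)_{c\text{ child of }v}\big)\,G_v=G_v'U_v .$$

Here $G'_v$ has orthonormal columns, $U_v$ is upper triangular, and $\bar U_v$ is the trailing diagonal block of $U_v$ corresponding to $\bar y_v$. We obtain $U_v$ as the Cholesky factor of the Gram matrix of the left side.

Substitute $(y_v',\bar y_v')=U_v(y_v,\bar y_v)$. Then $\bar y'_v=\bar U_v\bar y_v$, while $y'_v$ still ranges freely. Rule (14) becomes the same rule for $G'$, with output $\rho\zeta$. Hence $V(G')=V'$.

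The map $Q'$ has orthonormal columns, so $P_{V'}=Q'Q'^T$ can be applied by two sweeps over the tree. This gives $w'$.

We have $\|\bar U_v\|\le\|U_v\|$ and $\|\bar U_v^{-1}\|\le\|U_v^{-1}\|$. By induction, all singular values of $U_v$ lie in $[B^{-h-2},B^{h+2}]$. Chains of dependent operations have length $O(h)$, so Lemma 7 applies with $p+\widetilde O(\log B)$ bits. A small error $\delta$ in every $G_v'$ changes $Q'$, and hence the projection onto its range, by $O((h+1)\delta)$. The cost follows from $\sum f_v^\omega\le W$. ∎

### 3.3. Low-rank updates within a phase

**Lemma 9.** *There is an absolute constant $C$ with the following property. Suppose we have a model of accuracy $C\log N$ for the current scaled problem, and an admissible $g$ with $O(\log N)$-bit entries. Then Algorithm 3 can be carried out in $\widetilde O(W)$ bit operations. This includes computing vectors $\rho$ and $g$ for Corollary 5, with $O(\log N)$-bit entries.*

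*Proof.* Admissibility gives $\|w\|\le2\sqrt N$. By Lemmas 4 and 6 and formula (13), replacing $(V,w)$ by the model changes each $\mathrm{sol}(d_t,g_t(s))$, $0\le s\le T$, by at most $N^{O(1)}2^{-C\log N}$. For large $C$ this is below any prescribed negative power of $N$. We may therefore compute with the model.

*Representation.* We call the data $d=d_t$ and $g_t(\cdot)$ *version $t$*. Solving (6) at time $s$ amounts to minimizing $\|\varepsilon\|$ over $\zeta\in V(G)$, where

$$\varepsilon=d(\widetilde w+\zeta)+\widetilde w/d-g_t(s).$$

Indeed, at the minimum $\varepsilon$ is orthogonal to $dV(G)$, so $z=\widetilde w+\zeta$ and $x/d=\widetilde w/d-\varepsilon$ solve (6).

Write $\varepsilon_i=d_i\zeta_i+\alpha_is_0+\alpha'_is$, with $s_0=1$. Append the pair $(s_0,s)$ to every $\bar y_v$, and pass it unchanged to the children. Define quadratic forms from the leaves upwards by

$$F_v(y_v,\bar y_v)=\sum_{i\in C_v}\varepsilon_i^2+\sum_{c\text{ child of }v}S_c(\bar y_c),\qquad S_v(\bar y_v)=\min_{y_v}F_v(y_v,\bar y_v).$$

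We store the matrices $F_v$ and $S_v$, together with the inverse $Y_v$ of the block of $F_v$ belonging to $y_v$. All have order at most $f_v$. Let $E_v$ be the linear map from $\bar y_v$ to the minimizing $(y_v,\bar y_v)$; it is applied using $F_v$ and $Y_v$. A solution can be evaluated from the root downwards, at $O(f_v^2)$ operations per visited node.

These matrices have norm $N^{O(1)}$. For $F_v$ and $S_v$, this is seen by setting the free variables of all proper descendants to zero. For $Y_v$, note that $\bar y_v=0$ implies $\|\varepsilon\|\ge2^{-h-1}\|y_v\|/(5N)$ on the subtree of $v$.

Building version $0$ takes $O(\sum f_v^\omega)$ operations.

*Updates.* We build version $t$ from version $t^-$. The triples $(d_i,\alpha_i,\alpha_i')$ of these versions differ only for $i\in J_t$. Let $j_v$ be the number of these indices in the subtree of $v$. If $j_v=0$, the node is shared between the versions. Otherwise we update it, and pass the change in $S_v$ to its parent as a product with inner dimension at most $2j_v$.

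If $2j_v\ge f_v$, we recompute the node in $O(f_v^\omega)$ operations. We pass up the change in $S_v$ multiplied by an identity matrix.

If $2j_v<f_v$, the changed terms $\varepsilon_i^2$ and the factors from the children give $F_v'-F_v=\Psi\Omega^T$ with at most $2j_v$ columns. Let the subscript $y$ select the rows belonging to $y_v$. We use

$$Y_v'=Y_v-Y_v\Psi_y(I+\Omega_y^TY_v\Psi_y)^{-1}\Omega_y^TY_v,\qquad S_v'-S_v=(E_v'^T\Psi)(E_v^T\Omega)^T. \tag{15}$$

The first formula is Woodbury's. The second follows from $E_v'^TF_vE_v=S_v$ and $E_v'^TF_v'E_v=S_v'$. They take $O(f_v^2j_v^{\omega-2})$ operations.

Since $\omega\ge5/2$, the cost in both cases is $O(f_v^{\omega-1/2}j_v^{1/2})$. Also $\sum_vj_v\le6(h+1)\langle t\rangle^2$. By the Cauchy–Schwarz inequality, the number of operations for version $t$ is

$$\widetilde O\big(\langle t\rangle\,W/\sqrt N\big). \tag{16}$$

Each version stores only its changed entries, and a lookup follows its chain. This bookkeeping is also within (16), because $|J_t|\le\min(N,6\langle t\rangle^2)=O(\langle t\rangle\sqrt N)$ and $W\ge N$.

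*Finding $J_t$.* We compare version $t-1$ at time $t$ with version $t^-$ at time $t^-$. The first solution is $x_t$. By Lemmas 2 and 4(c), the second differs from $x_{t^-}$ by at most $\theta/8$ in norm after division by $d_{t^-}$.

The two versions agree outside $O_t$. Suppose the subtree of a node $c$ avoids $O_t$. On that subtree, $\varepsilon$ is the same linear function of $\bar y_c$ in both versions. So the squared norm of the scaled difference of the two solutions there is exactly $S_c(\delta\bar y_c)$, where $\delta\bar y_c$ is the difference of the two values of $\bar y_c$.

Start at the root and evaluate both solutions at every visited node. Visit a child $c$ if its subtree meets $O_t$, or if the computed value of $S_c(\delta\bar y_c)$ is at least $\theta^2/4$. Let $J_t$ consist of $O_t$ and the visited indices whose computed scaled difference is at least $3\theta/4$ in magnitude. The computed differences are within $\theta/5$ of the $\Delta_i$. Thus no index with $\Delta_i\ge\theta$ is missed, and step 3 is satisfied. The same descent supplies the values needed in step 4.

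On each level, at most $6\langle t\rangle^2$ visited subtrees meet $O_t$. The other visited subtrees below the root are disjoint, and each carries a squared difference of at least $\theta^2/8$. By (10) there are $O(\langle t\rangle^2)$ of them. A visit, including the tests at the children, takes $O(f_v^2)$ operations. Since $2\omega-1\ge4$, the Cauchy–Schwarz inequality again gives the bound (16).

*Precision.* The dyadic vectors $d_t$ and $r_t$ are exact inputs to this computation. A matrix of version $t$ depends only on these inputs, on version $t^-$, and on the children of its node. Chains of dependent operations therefore have length $O(H+h)$.

The factors $\Psi$ and $\Omega$ grow by at most $N^{O(1)}$ per level. The inverse in (15) equals $I-\Omega_y^TY_v'\Psi_y$. So Lemma 7 applies with $B=N^{O(h+1)}$, and polylogarithmically many bits give errors below any prescribed negative power of $N$.

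Summing (16) over $t$ and using (3) with $T=O(\sqrt N)$ gives $\widetilde O(W)$. One full descent evaluates $(x_T,z_T)$. ∎

## 4. Combined algorithm

Each phase needs only a short model. Computing that model from $\hat A$ could, however, require $\Omega(L)$ bits every time. Instead we compute it from an earlier model that is at least twice as accurate.

Let $\pi=C'\lceil\log_2N\rceil$ for a sufficiently large absolute constant $C'$. Given a constant $\lambda\ge1$, let $K$ be the least power of two with

$$\mu:=(1-\theta/4)^{2K}\mu_0\le2^{-\lambda L}.$$

Then $K=O(L/\theta)=\widetilde O(L)$. The symbols $\langle k\rangle$ and $k^-$ now refer to a counter running from $0$ to $K-1$.

**Algorithm 10 (Interior point method with variable precision).**

1. Form (4), the initial rescaling, and the first admissible $g$.
2. For $k=0,\dots,K-1$:
   - If $k=0$, apply Lemma 8 to the natural tree basis, the pair $(x^{\rm in},z^{\rm in})$, and the initial rescaling.
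   - If $k>0$, apply Lemma 8 to the model $M_{k^-}$, with $x^\circ=z^\circ=\widetilde w$, and to the product of the rescalings produced by phases $k^-,\dots,k-1$.
   - In either case use $p=\pi\langle k\rangle+1$, and call the result $M_k$.
   - Run Algorithm 3 on the leading digits of $M_k$. Record the rescaling and the next $g$ from Corollary 5.
3. Apply Lemma 8 to the natural tree basis and the product of all rescalings. Evaluate $\mathrm{sol}(e,g)$ by (13), and undo the scaling.

**Lemma 11.** *Each $M_k$ is a model of accuracy $\pi\langle k\rangle$ for the scaled problem of phase $k$. All the models together cost $\widetilde O(WL)$ bit operations.*

*Proof.* The claim holds for $k=0$ by Lemma 8. Let $k>0$, and suppose it holds for all earlier indices. By Lemma 9, the earlier phases have been carried out correctly. By Lemma 4, the rescaling from $k^-$ to $k$ then satisfies the hypothesis of Lemma 6 with $\Lambda=(5N)^{\langle k\rangle}$.

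By (3), the model $M_{k^-}$ has accuracy at least $2\pi\langle k\rangle$. After exact rescaling, its error is therefore at most

$$4(5N)^{4\langle k\rangle}(1+2\sqrt N)\,2^{-2\pi\langle k\rangle}\le2^{-\pi\langle k\rangle-1}.$$

Lemma 8 adds at most the same amount. This proves the accuracy claim.

The product of $\langle k\rangle$ rescalings is formed exactly, by a balanced product tree, in $\widetilde O(\langle k\rangle N)$ bit operations. Hence $M_k$ costs $\widetilde O(\langle k\rangle W)$ for $k>0$, and $M_0$ costs $\widetilde O(LW)$. Finally, (3) gives $\sum_k\langle k\rangle=K(1+\frac12\log_2K)$. ∎

**Lemma 12.** *For each constant $\lambda\ge1$, Algorithm 10 uses $\widetilde O(WL)$ bit operations. It returns, to within $2^{-\lambda L}$, the primal part of a strictly feasible pair $(x,z)$ for (4) that satisfies $\mu/2\le x_iz_i\le2\mu$ for all $i$. Feasibility of (1) is not needed.*

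*Proof.* Lemmas 9 and 11 bound the cost of the loop. The last $g$ is admissible, which gives the bounds on the products. All scale factors in step 3 lie between $2^{-\widetilde O(L)}$ and $2^{\widetilde O(L)}$. So accuracy $\widetilde O(L)$ in Lemma 8 suffices for that step. ∎

**Theorem 13.** *Under $(A1)$ and $(A2)$, a deterministic algorithm computes a dyadic vector $x$ with*

$$0\le x\le u,\qquad\|Ax-b\|_1\le2^{-L},\qquad c^Tx\le\mathrm{OPT}+2^{-L}$$

*in $\widetilde O(WL)$ bit operations. Here $\mathrm{OPT}$ is the optimal value of (1), and $W$ is defined by (2).*

*Proof.* Take the exact pair of Lemma 12. Let $x$ be its original variables, and let $\sigma$ be the sum of its artificial variables. The duality gap is at most $2N\mu$, and the optimal value of (4) is at most $\mathrm{OPT}$. Hence

$$c^Tx+\Gamma\sigma\le\mathrm{OPT}+2N\mu .$$

Both $|c^Tx|$ and $|\mathrm{OPT}|$ are at most $n4^L\le2^{3L}$. For large $\lambda$, it follows that $\|Ax-b\|_1\le\sigma\le3\cdot2^{-3L}$ and $c^Tx\le\mathrm{OPT}+2^{-L-1}$.

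Clip the computed approximation of $x$ to $[0,u]$. It remains within $2^{-\lambda L}$ of $x$, so it satisfies the stated bounds when $\lambda$ is a sufficiently large constant. ∎

## 5. Complexity results

### 5.1. Small treewidth and nested dissection

**Corollary 14.** *Assume $(A1)$, and let a tree decomposition of the row graph be given, with $O(m)$ bags of at most $\tau\le m$ rows. Then the vector of Theorem 13 can be computed in $\widetilde O((m+n)\tau^{\omega-1}L)$ bit operations. The exponent of $\tau$ is $3/2$ with fast matrix multiplication and $2$ without it.*

*Proof.* Root the decomposition. The support of a nonzero column is a clique, so it lies in the deepest of the topmost bags of its rows. By inserting copies and subsets of bags, we obtain a binary front tree with $O(m+n)$ nodes. Each node holds at most one column, and at most one row that its parent lacks.

Cut this tree from the bottom into $O((m+n)/\tau)$ connected pieces of at most $2\tau$ nodes, and merge each piece. A merged node has at most $3\tau$ rows and $2\tau$ columns. Replace each node of degree above three by a path of copies, keeping its columns in only one of them.

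This takes $\widetilde O((m+n)\tau)$ operations and leaves $O((m+n)/\tau)$ fronts of size $O(\tau)$. Thus $W=O((m+n)\tau^{\omega-1})$. ∎

For bounded $\tau$ and $m=O(n)$ the bound is $\widetilde O(nL)$. The equations $x_j=b_j$ already force an output of $\Omega(nL)$ bits.

Theorem 13 is stronger when few fronts are large. Suppose the front tree is binary, of height at most $\log_2n+O(1)$, and its fronts at depth $j$ have size $O(1+(n/2^j)^\gamma)$ for a fixed $\gamma<1$. Nested dissection of regular grids gives such trees, with $\gamma=1/2$ in two dimensions and $\gamma=2/3$ in three. Taking $\omega=5/2$, we obtain

$$\widetilde O\big((n+n^{1/2+2\gamma})L\big)$$

bit operations. This has the same form as the arithmetic operation count of [6].

### 5.2. Exact solutions

We use the projection technique of Ye [23], and standard facts about vertices and continued fractions from [20].

**Theorem 15.** *Assume $(A2)$, and let the data of (1) be integers of magnitude at most $2^\beta$, with $\beta\ge1$ and $u>0$. A deterministic algorithm finds an exact optimal solution, or reports infeasibility, in $\widetilde O(W\beta\sum_vf_v)$ bit operations. For a tree decomposition as in Corollary 14, this is $\widetilde O((m+n)^2\tau^{\omega-1}\beta)$.*

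*Proof.* Take $L=N\lceil\beta+\log_2N\rceil$. By Hadamard's inequality, the subdeterminants of $\hat A$ are at most $2^L$ in magnitude, and the Gram determinants of its submatrices are at most $4^L$.

If (1) is feasible, Cramer's rule gives optimal multipliers of magnitude at most $2^L<\Gamma$. The artificial variables then vanish in every optimal solution of (4). If (1) is infeasible, they cannot all vanish. So it suffices to solve (4) exactly.

*The optimal face.* Problem (4) and its dual are strictly feasible, and $\hat A$ has full row rank, so both optimal faces are bounded. Let $\mathcal B$ be the set of indices at which some optimal $x^*$ is positive. By strict complementarity, each other index is positive in some optimal $z^*$. These solutions may be taken to be vertices, whose nonzero components are at least $2^{-L}$.

The pair of Lemma 12 satisfies $x^Tz^*+z^Tx^*=x^Tz\le2N\mu$. Hence

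$$x_i\ge2^{-L}/(4N)\quad(i\in\mathcal B),\qquad x_i\le2N2^L\mu\quad(i\notin\mathcal B).$$

For a large constant $\lambda$, the output of Lemma 12 therefore identifies $\mathcal B$. Round that output to $O(L)$ bits and set its other components to zero, obtaining $\widetilde x$.

Let $x^\dagger$ be the orthogonal projection of $\widetilde x$ onto the nonempty affine set

$$\mathcal F=\{x:\hat Ax=\hat b,\ x_i=0\text{ for }i\notin\mathcal B\}.$$

By Cramer's rule, the distance to $\mathcal F$ of a vector supported on $\mathcal B$ is at most $2^{O(L)}$ times its residual. Thus $\chi:=\|x^\dagger-\widetilde x\|\le2^{O(L)-\lambda L}$. For large $\lambda$ we get $\chi\le1$ and $x^\dagger\ge0$, so $x^\dagger$ is optimal. The bound on Gram determinants shows that its components have denominators $2^{O(L)}$.

*Computing $x^\dagger$.* Let $\rho_i=1$ on $\mathcal B$ and $\rho_i=\delta$ elsewhere. The minimizer $x^\delta$ of $\|(x-\widetilde x)/\rho\|$ subject to $\hat Ax=\hat b$ is given by

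$$x^\delta/\rho=P_{\rho V}(x^{\rm in}/\rho)+(I-P_{\rho V})(\widetilde x/\rho),$$

where $V$ is the range of $\hat A^T$. Lemma 8 evaluates this formula.

The minimum is at most $\chi$. So $\|x^\delta-\widetilde x\|\le\chi$, and the part of $x^\delta$ outside $\mathcal B$ has norm at most $\delta$. Consequently $x^\delta$ lies within $\delta'=2^{O(L)}\delta$ of some $x'\in\mathcal F$. For $\delta'\le1$,

$$\|x'-x^\dagger\|^2=\|x'-\widetilde x\|^2-\chi^2\le(\chi+\delta')^2-\chi^2\le3\delta'.$$

A choice $\delta=2^{-O(L)}$ thus approximates $x^\dagger$ closely enough to recover its components by continued fractions. This takes $\widetilde O(L)$ bit operations per component [19]. ∎

For $\beta\ge2$, put $q=2^\beta-1$ and consider the equations $qx_1=1$ and $qx_{j+1}=x_j$, with $0\le x\le e$. They have $\tau=2$ and the unique solution $x_j=q^{-j}$. Written as fractions in binary, this solution has $\Omega(n^2\beta)$ bits. For bounded $\tau\ge2$ and $m=O(n)$, Theorem 15 is therefore optimal up to logarithmic factors in this output format.

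### 5.3. Small semidefinite blocks

**Theorem 16.** *Let the variables of (1) be the entries of symmetric matrices $X_i$ of order at most $\nu$, and replace the bounds by $0\preceq X_i\preceq u_iI$. Assume $(A1)$ and $(A2)$, with each block contained in one set $C_v$. Then the conclusion of Theorem 13, with these bounds, holds with $\widetilde O(\nu^{O(1)}WL)$ bit operations.*

*Proof.* Use orthonormal coordinates for the trace inner product. A component now means a block, its magnitude is its Frobenius norm, and $e$ consists of identity matrices. The construction in § 2.1 carries over with matrix slacks. The starting values $u_i/2$ and $-2\mu_0/u_i$ become multiples of $I$, and the artificial variables remain scalar.

A scaling consists of one nonsingular matrix $\Phi$ for each block. We read $x/d$ as $\Phi^{-1}X\Phi^{-T}$ and $dz$ as $\Phi^TZ\Phi$. Each of these maps is the inverse of the adjoint of the other. Lemmas 2, 6 and 8 and the representation in Lemma 9 use only this property, the block structure, and bounds on the singular values of the maps.

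In step 4 of Algorithm 3, replace $\Phi$ by $\Phi a^{1/2}$ and take

$$r=a^{1/2}(a'-I)a^{1/2}-(a'-I).$$

Round both to a sufficiently small error $N^{-O(1)}$. By (9), the square root can be computed from $O(\log N)$ terms of its binomial series. Without rounding, the new scaled pair is $(I,a^{1/2}a'a^{1/2})$, and its sum is $a+a'+r$. Also $\|r\|_F\le3\eta^2$, and $3\eta^2+\xi\le\theta/(5H)$. So the proof of Lemma 4(a)–(d) applies unchanged.

The trace version of (11) gives $X_t,Z_t\preceq3NI$. Together with (9), this puts the eigenvalues of $\Phi\Phi^T$ in $[1/(5N),5N]$. These are the required bounds on the singular values.

At the end of a phase we have $a+a'=2I$, so $a^{1/2}a'a^{1/2}=I-(a-I)^2$. Corollary 5 therefore holds with the rounded scaling $\Phi a^{1/2}$ and a dyadic $\kappa$ satisfying $\theta/(8\nu)\le1-\kappa\le\theta/(4\nu)$. This multiplies the number of phases by $O(\nu)$.

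In Algorithm 10, the matrices $\Phi$ are multiplied exactly and in order. In Lemma 9, a changed block changes at most $\nu^2$ scalar terms $\varepsilon_i$. All costs thus grow by a factor $\nu^{O(1)}$.

Finally, instead of clipping, replace each computed block $X_i$ by $(1-\delta)X_i+\delta u_iI/2$, with $\delta=2^{-8L}$. For large $\lambda$ this restores the bounds, and the estimates in the proof of Theorem 13 give the result. ∎

## 6. Conclusion

We have shown that the ill-conditioning of the final iterations need only cost logarithmic factors, even when the sparse structure must be preserved. Old factors are reused in two ways. Within a phase they are corrected by low-rank updates. Across phases, their leading digits replace the constraint matrix. For linear programs of bounded treewidth with $m=O(n)$, this determines the worst-case bit complexity of producing approximate and exact solutions, up to logarithmic factors.

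The results are theoretical. The logarithmic factors have not been optimized, and we report no experiments. Our analysis gains nothing from matrix multiplication exponents below $5/2$, so for dense problems at low accuracy the bounds of [8] remain better.
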